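# The Exact Order of Convergence of Fully Discrete Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frungillo proved that the fully discrete approximation of a compact optimal transport problem converges to the optimal map in $L^p$ for $p<\infty$, with no rate. We determine the worst-case error of this scheme for all $2\le p\le\infty$. For cells of diameter $h$ and solver tolerance $\varepsilon$, it has order
$$h\min\{p,\log(1/h)\}+\varepsilon^{1/p}.$$
This holds locally, outside a closed null set, for Hölder densities and either a smooth, twisted, nondegenerate cost on bounded domains or the squared distance on any closed manifold. The optimal map may be discontinuous. For problems without singular points the result is global, up to the boundary.

**Keywords:** optimal transport, discrete approximation, uniform convergence, Calderón–Zygmund estimates.

**MSC 2020:** 49Q22, 65K10, 35J96, 90C08.

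## 1. Introduction

We study the scheme of Frungillo [15], which replaces an Optimal Transport (OT) problem by a finite linear program and extracts a map from its solution. Theorems A and B of [15] show that, under uniqueness hypotheses, the discrete plans converge in $W_p$ and the maps in $L^p$ for finite $p$. An example there shows that both conclusions can fail for $p=\infty$, even for a polynomial cost. Our main result, Theorem B below, restores the case $p=\infty$ for nondegenerate problems and gives matching upper and lower bounds for the error.

### Background on OT

A *compact OT problem* $(X,Y,\mu,\nu,c)$ consists of two compact metric spaces, a Borel probability on each, and a continuous cost. One minimizes $\mathrm I[\pi]=\int c\,d\pi$ over the set $\mathcal A(\mu,\nu)$ of plans with marginals $\mu,\nu$. A plan is *$\varepsilon$-optimal* if its cost is within $\varepsilon$ of the minimum for its own marginals.

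*Kantorovich potentials* are continuous functions $\phi,\psi$ maximizing $\int\phi\,d\mu+\int\psi\,d\nu$ subject to
$$G(x,y):=c(x,y)-\phi(x)-\psi(y)\ge0.$$
They exist, and the *gap function* $G$ satisfies $\int G\,d\pi=\mathrm I[\pi]-\min\mathrm I$ on $\mathcal A(\mu,\nu)$ [22, Chapter 5]. We use two uniqueness hypotheses.

- **(SU)** The optimal plan $\pi_*$ is unique and induced by a map $T_*$.
- **(DU)** The potentials are unique up to an additive constant.

### Regularity Hypotheses

Fix $d\ge2$. Under (SU) and (DU), a point of $X$ is *regular* if it has an open neighborhood $U$, and there is an open $V\subset Y$, with the following properties. Each of $U,V$ is bi-Lipschitz equivalent to a relatively open subset of a closed half-space of $\mathbb R^d$. In these coordinates, for some $\alpha\in(0,1)$:

- **(R1)** $T_*:U\to V$ is a $C^{1,\alpha}$ diffeomorphism, and $\mu|_U$ has a positive $C^\alpha$ density.
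- **(R2)** On $U\times V$, the cost is $C^{2,\alpha}$ and $\det D^2_{xy}c\ne0$.
- **(R3)** The zeros of $G$ in $(U\times Y)\cup(X\times V)$ are exactly the pairs $(x,T_*x)$ with $x\in U$.

The regular points form an open set $X_{\rm reg}$, on which we use the continuous version of $T_*$. We consider three classes of problems.

- **(I)** (SU) and (DU) hold, and $X_{\rm reg}=X$.
- **(II)** $X,Y$ are the closures of bounded connected open subsets of $\mathbb R^d$, and $\mu,\nu$ are given by Hölder densities on these open sets, bounded away from $0$ and $\infty$. The cost is $C^{2,\alpha}$ near $X\times Y$. On $X\times Y$ we have $\det D^2_{xy}c\neq0$, and the maps $\nabla_xc(x,\cdot)$ and $\nabla_yc(\cdot,y)$ are injective.
- **(III)** $X=Y$ is a closed connected smooth Riemannian $d$-manifold, $c$ is half the squared distance, and $\mu,\nu$ have positive Hölder densities.

Class (I) contains the quadratic cost with positive Hölder densities on smooth uniformly convex bodies [4] and on flat tori [8]. Classes (II) and (III) involve no convexity or curvature condition and no assumption on $T_*$. They satisfy (SU), (DU) and $\mu[X_{\rm reg}]=1$ by Lemma 4.1.

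### Discretization Scheme

An *$h$-partition* is a finite partition into pointed Borel sets of diameter at most $h$. Given $h$-partitions $\{(E_i,x_i)\}$ of $X$ and $\{(F_j,y_j)\}$ of $Y$, put $\mu_i=\mu[E_i]$ and $\nu_j=\nu[F_j]$. An *$h$-plan* is a plan $\pi_h=\sum\pi_{ij}\delta_{(x_i,y_j)}$ between $\mu_h=\sum\mu_i\delta_{x_i}$ and $\nu_h=\sum\nu_j\delta_{y_j}$.

A *projection of quality $Q_0$* is a map $T_h$ that is constant on each $E_i$. When $\mu_i>0$, its value minimizes $\sum_j\frac{\pi_{ij}}{\mu_i}d_Y(\cdot,y_j)$ up to $Q_0h$. If $Y$ is a convex subset of a normed space, the barycenter is also allowed. In both cases the triangle inequality gives the Nearness Lemma of [15]:
$$d_Y(T_h(x_i),y)\le Q_0h+2\sum\nolimits_j\tfrac{\pi_{ij}}{\mu_i}\,d_Y(y_j,y)\qquad(y\in Y).\tag{1.1}$$

### Main Results

For compact $K\subset X_{\rm reg}$, we measure the errors of maps and plans by
$$d_{p,K}(T,T_*)=\|d_Y(T,T_*)\|_{L^p(K,\mu)},\qquad \operatorname{dev}_{p,K}(\pi)=\|d_Y(y,T_*x)\|_{L^p(K\times Y,\pi)}.$$
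By convention, $\varepsilon^{1/\infty}$ equals $0$ if $\varepsilon=0$ and $1$ otherwise. The first theorem concerns arbitrary perturbations of both marginals.

**Theorem A.** *Let a compact OT problem satisfy (SU) and (DU), and let $K\subset X_{\rm reg}$ be compact. There is $C$ with the following property. Let $\delta>0$, let $\tilde\pi$ be an $\varepsilon$-optimal plan between any probabilities $\tilde\mu,\tilde\nu$, and put $\mathcal E=\min_{\pi\in\mathcal A(\tilde\mu,\tilde\nu)}\int G\,d\pi$.*

*i) If $2\le p<\infty$ and $W_p(\mu,\tilde\mu)+W_p(\nu,\tilde\nu)\le\delta$, then*
$$\operatorname{dev}_{p,K}(\tilde\pi)\le C\big(p\,\delta+\sqrt{\mathcal E}+\varepsilon^{1/p}\big).$$

*ii) If $2\le p\le\infty$ and $W_\infty(\mu,\tilde\mu)+W_\infty(\nu,\tilde\nu)\le\delta\le\frac1{10}$, then*
$$\operatorname{dev}_{p,K}(\tilde\pi)\le C\big(\delta\log(1/\delta)+\sqrt{\mathcal E}+\varepsilon^{1/p}\big).$$

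For the scheme itself, write
$$r_p(h,\varepsilon)=h\min\{p,\log(1/h)\}+\varepsilon^{1/p}.$$

**Theorem B.** *Consider a problem of class (I), (II) or (III), a compact set $K\subset X_{\rm reg}$ with nonempty interior, and $Q_0\ge0$. There are $C,h_0>0$ such that the following hold for all $0<h\le h_0$, $0\le\varepsilon\le1$ and $2\le p\le\infty$.*

*i) For every $\varepsilon$-optimal $h$-plan $\pi_h$ and every projection $T_h$ of quality $Q_0$, both $d_{p,K}(T_h,T_*)$ and $\operatorname{dev}_{p,K}(\pi_h)$ are at most $C\,r_p(h,\varepsilon)$.*

*ii) For some $\varepsilon$-optimal $h$-plan and some projection of quality $0$, both are at least $r_p(h,\varepsilon)/C$.*

**Corollary B.** *In class (I), both statements hold for the global errors $d_{p,X}(T_h,T_*)$ and $W_p(\pi_h,\pi_*)$. In particular, for optimal $h$-plans, the worst-case uniform error of $T_h$ and the worst-case $W_\infty$ error of $\pi_h$ have exact order $h\log(1/h)$.*

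### Related Work and Contribution

For the quadratic cost and $p=2$, Li and Nochetto [20] obtain the rate $h^{1/2}$ when $T_*$ is Lipschitz. The stability bound of Balakrishnan and Manole [2, Theorem 3] gives the rate $h$ when $T_*$ is bi-Lipschitz, so the upper bound for $p=2$ in Corollary B is essentially known. Monotonicity converts integral bounds into uniform ones [3, 16], but an $L^2$ error $h$ yields only $h^{2/(d+2)}$ in this way.

Without regularity of $T_*$, Ford [14] proves Hölder stability for the quadratic cost and every finite $p$, with exponents tending to zero as $p\to\infty$. The uniform estimates of Caja-Lopez, Delgadino and Kitagawa [5] require the perturbed marginals to have Hölder densities, which excludes discrete measures.

The closest work in method is that of Goldman, Huesmann and Otto [17]. They compare the quadratic optimal coupling between a rough measure and Lebesgue measure with the solution of a Poisson equation. Goldman, Koch and Trevisan [18] obtain higher integrability of Calderón–Zygmund type for random matchings with power costs. We also linearize, but we replace harmonic approximation and Campanato iteration by one pointwise inequality between maximal functions. This handles general costs, two rough marginals and boundary points together, and it gives the sharp dependence on $p$.

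Several ingredients are borrowed. Lemma 2.1 is a version of the $L^\infty$ bound of [3, 17]. Lemma 3.3 follows the compactness method of Avellaneda and Lin [1]. Lemma A.1 is a variant of estimates in [6, 7, 14], and its use in Lemma 4.2 follows [7].

### Outline

Section 2 describes the problem near a regular point, and Section 3 proves Theorem A. Sections 4 and 5 prove the two halves of Theorem B. Three analytic tools are proved in the Appendix.

## 2. Local Structure of $(X,Y,\mu,\nu,c)$

Constants implicit in $\lesssim$ and $O(\cdot)$ depend only on the problem, the coordinates, $K$ and $Q_0$. We write $\mathcal M$ for the centered Hardy–Littlewood maximal operator on $\mathbb R^d$, applied to functions extended by zero. Its norm on $L^p$ is bounded uniformly for $4/3\le p\le\infty$.

### 2.1. Normal Coordinates

Fix a regular point. Since $G\ge0$ vanishes on the graph of $T_*$, for $x,x'\in U$ we have
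$$c(x',T_*x')-c(x,T_*x')\le\phi(x')-\phi(x)\le c(x',T_*x)-c(x,T_*x).\tag{2.1}$$
Hence $\nabla\phi(x)=\nabla_xc(x,T_*x)$.

Identify $V$ with $U$ through $T_*$. By (R3), $\mu$ and $\nu$ then have the same density $\rho$ on $U$. The map $P=-\nabla_xG$ is $C^{1,\alpha}$ and vanishes on the diagonal, so
$$g(x):=D_yP(x,x)=D^2_{xx}G(x,x).$$
This symmetric matrix is invertible by (R1) and (R2), and nonnegative because $G\ge0$.

Let $\mathbb H=\mathbb R^d$ if the point is interior and $\mathbb H=\{x_d\ge0\}$ otherwise. Write $B_r(x)$ for the closed ball intersected with $\mathbb H$, and $D_r=B_r(0)$. Make an affine change of coordinates, including a large dilation, and multiply $c$ by a constant. We may then assume that the point is the origin, $g(0)=I$ and $D_7\subset U$, and that $D^2_{xx}G$ and $D_yP$ are within $\frac1{10}$ of $I$ on $D_7\times D_7$. On that set,
$$0.45|x-y|^2\le G(x,y)\le0.55|x-y|^2,\qquad |P(x,y)-P(x,y')|\ge0.9|y-y'|,\tag{2.2}$$
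and
$$\begin{aligned}P(x,y)&=g(x)(y-x)+O(|y-x|^{1+\alpha}),\\ G(x,y)&=\tfrac12\,g(x)(y-x)\cdot(y-x)+O(|y-x|^{2+\alpha}).\end{aligned}\tag{2.3}$$

### 2.2. The Perturbed Problem

Let $\tilde\mu,\tilde\nu,p,\delta$ be as in Theorem A i). Choose potentials for $\tilde\mu,\tilde\nu$ with $\tilde\phi=\min_y(c-\tilde\psi)$ and $\tilde\psi=\min_x(c-\tilde\phi)$. Let $\tilde G$ be their gap function and $\Gamma=\{\tilde G=0\}$. The set $\Gamma$ is compact, projects onto $X$, and is cyclically monotone for the cost $G$.

Such potentials share the modulus of continuity of $c$. By Arzelà–Ascoli, the convergence of optimal values and (DU), we get $\|\tilde G-G\|_\infty\to0$ as $\delta\to0$, uniformly in $p$. By (R3) there are therefore $\gamma,\delta_0>0$ such that, for $\delta\le\delta_0$,
$$\big(x\in D_6\text{ or }y\in D_6\big)\text{ and }\tilde G(x,y)\le\gamma\quad\Longrightarrow\quad x,y\in D_7,\ \ |x-y|\le\tfrac1{10}.\tag{2.4}$$
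Theorem A is trivial for $\delta>\delta_0$, so we assume $\delta\le\delta_0$. The quantity to be estimated is the upper semicontinuous function
$$e(x)=\max\{|y-x|:(x,y)\in\Gamma\},\qquad x\in D_6.$$

Put $u=\phi-\tilde\phi$. If $(x,y)\in\Gamma$, then $x$ minimizes $G(\cdot,y)+u$, so
$$u(z)\ge u(x)+P(x,y)\cdot(z-x)-|z-x|^2\qquad(x,z\in D_6).\tag{2.5}$$
Thus $u$ is Lipschitz and semiconvex on $D_6$. By (2.2), almost every $x\in D_6$ has a single partner $x+b(x)$ in $\Gamma$, and
$$\nabla u(x)=P(x,x+b(x)),\qquad|b(x)|=e(x).\tag{2.6}$$

By gluing, choose random variables such that $(\xi,\tilde\xi)$ and $(\eta,\tilde\eta)$ are $W_p$-optimal couplings of $(\mu,\tilde\mu)$ and $(\nu,\tilde\nu)$, and the law of $(\tilde\xi,\tilde\eta)$ is optimal for $c$. Then $(\tilde\xi,\tilde\eta)\in\Gamma$ and $\mathbb E\,G(\tilde\xi,\tilde\eta)=\mathcal E$. Put
$$\Delta=C_0\big(d_X(\xi,\tilde\xi)+d_Y(\eta,\tilde\eta)\big),\qquad\text{so that }\ \|\Delta\|_p\lesssim\delta.$$
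We fix $C_0$ large in terms of the coordinates. Then, if $\xi$ or $\eta$ lies in $D_5$ and $\Delta\le\frac1{10}$, all four points lie in $D_6$ and $|\xi-\tilde\xi|+|\eta-\tilde\eta|\le\Delta$.

**Lemma 2.1.** *Let $x\in D_5$, $0<t=|y-x|\le\frac1{10}$ and $\tilde G(x,y)\le t^2/20$. Then $|z'-z|>t/20$ for every $(z,z')\in\Gamma$ with $z\in B_{t/20}(\frac{x+y}2)$. In particular,*
$$t^{d+1}\lesssim\int_{B_t(x)}e.$$

*Proof.* Otherwise $|x-z'|\le0.6t$ and $|z-y|\le0.55t$. Since $\tilde G-G$ is a sum of functions of one variable, (2.2) gives
$$\tilde G(x,y)\ge G(x,y)+G(z,z')-G(x,z')-G(z,y)\ge(0.45-0.55\cdot0.6625)\,t^2>t^2/20,$$
a contradiction. ∎

**Lemma 2.2.** *The number $N=\int_{D_4}e$ satisfies $\sup_{D_3}e^{d+1}\lesssim N\lesssim\delta+\sqrt{\mathcal E}$.*

*Proof.* The first bound follows from Lemma 2.1. For the second, put $Z=\Delta+G(\tilde\xi,\tilde\eta)^{1/2}$. Let $(x,y)\in\Gamma$ with $x\in D_4$ and $t=|y-x|=e(x)>0$. If $\xi\in B_{t/40}(\frac{x+y}2)$, then either $\Delta>t/40$ or Lemma 2.1 applies to $(z,z')=(\tilde\xi,\tilde\eta)$. In both cases $Z\ge t/40$. Hence $e\lesssim\mathcal M\big(1_{D_5}\mathbb E[Z\mid\xi=\cdot\,]\big)$ on $D_4$, and we take $L^2$ norms. ∎

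To measure the perturbation locally, set $q=3p/4\ge3/2$ and
$$f=1_{D_5}\big(\mathbb E[\Delta^q\mid\xi=\cdot\,]+\mathbb E[\Delta^q\mid\eta=\cdot\,]\big),\qquad a_0=\delta+(\mathcal Mf)^{1/q},\qquad a=\mathcal Ma_0.$$
Since $a_0$ is lower semicontinuous, $a\ge a_0$ everywhere. The maximal inequalities in $L^{4/3}$ and $L^p$ give
$$\|a\|_{L^p(D_2)}\lesssim\delta.\tag{2.7}$$
For $B_\ell(x)\subset D_5$ and $1\le k\le q$, Hölder's inequality gives
$$\mathbb E[\Delta^k;\,\xi\in B_\ell(x)]+\mathbb E[\Delta^k;\,\eta\in B_\ell(x)]\lesssim\ell^d\,a_0(x)^k.\tag{2.8}$$

## 3. Stability of Optimal Plans

Since $\xi$ and $\eta$ have the same law in the chart, their mean displacement is almost divergence free. At scales larger than $e$, we show that this mean displacement is close to $b\approx g^{-1}\nabla u$. Linear theory then controls averages of $\nabla u$, and a Liouville theorem passes from averages to point values.

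Fix $1\le\varrho<\varrho'\le2$ and parameters $0<\tau\le\frac1{100}$, $L,\Lambda\ge2$ and $0<\kappa\le\frac1{16\Lambda}$, with $\kappa$ small in terms of $d$. *Implicit constants do not depend on these parameters or on $p$.* Put $R=\tau(\varrho'-\varrho)$ and $\beta=\frac1{d+1}$. In Sections 3.1 and 3.2 we assume
$$\delta+\sup\nolimits_{D_3}e\le\kappa R.\tag{3.1}$$

### 3.1. A Partition Adapted to the Displacement

Consider the half-open dyadic cubes $Q\subset\mathbb H$ whose side satisfies
$$s_Q\le4\big(\delta+\sup\nolimits_{3Q\cap D_3}e\big),\tag{3.2}$$
where $3Q$ is the concentric triple and $\sup\emptyset=0$. All small cubes qualify, and none with $s_Q>4\kappa R$ does. So the maximal ones partition $\mathbb H$. Let $s(z)$ be the side of the maximal cube containing $z$. Let $\Omega\subset D_{\varrho+3R}$ be the union of the maximal cubes meeting $D_{\varrho+2R}$, and put
$$m=\big(\mathcal M(s^{3/2}1_\Omega)\big)^{2/3},\qquad\text{so that }\ 0<m\le4\kappa R.$$

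**Lemma 3.1.** *Let $z\in\Omega$.*

*i) $e(z')\le\frac12\max\{s(z),|z-z'|\}$ for all $z'\in D_3$.*

*ii) If $z\in\{\xi,\eta\}$ and $\Delta\le\frac1{10}$, then $|\xi-\eta|\le s(z)+2\Delta$.*

*iii) If $x_0\in D_\varrho$ and $\ell\ge m(x_0)+|z-x_0|$, then $s(z)\lesssim m(x_0)^\beta\ell^{1-\beta}$.*

*iv) $\|m\|_{L^p}\lesssim\|s\|_{L^p(\Omega)}\lesssim\delta+\|e\|_{L^p(D_{\varrho'})}$.*

*Proof.* Let $Q$ be the maximal cube containing $z$, and write $s=s(z)$.

i) Put $\ell=\max\{s,|z-z'|\}$. The ancestor $Q'$ of $Q$ with side in $(\ell,2\ell]$ violates (3.2), and $z'\in3Q'$.

ii) Put $t=|\tilde\xi-\tilde\eta|$. We have $\tilde\xi\in D_3$ and $|z-\tilde\xi|\le\Delta+t$. By i), $t\le\frac12(s+\Delta+t)$, so $t\le s+\Delta$.

iii) We have $s^{d+1}=\int_Qs\lesssim(\ell+s)^dm(x_0)$. This gives the claim if $s\le\ell$, and gives $s\lesssim m(x_0)$ otherwise.

iv) The first bound is the maximal inequality in $L^{2p/3}$. If $s>8\delta$, then (3.2) and i) provide $z'\in3Q\cap D_3$ with $s/8<e(z')\lesssim s$. Since $\kappa$ is small, $B_{e(z')}(z')\subset D_{\varrho'}$. Lemma 2.1 gives $s\lesssim\mathcal M(e1_{D_{\varrho'}})(z)$, and the second bound follows. ∎

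On $\Omega$ define the *flux defect*
$$J(x)=\rho(x)\Big(\mathbb E\big[(\eta-\xi)1_{\Delta\le1/10}\mid\xi=x\big]-b(x)\Big).$$
Let $\bar J$ equal the mean of $J$ on each maximal cube of $\Omega$, and $0$ outside $\Omega$.

**Lemma 3.2.** *For every maximal cube $Q\subset\Omega$ and every $x\in Q$,*
$$\frac1{|Q|}\int_Q|J|\lesssim L\,a_0(x)+L^{-q}s(x).$$

*Proof.* Put $s=s_Q$, $t=La_0(x)$ and $Z=(\eta-\xi)1_{\Delta\le1/10}-b(\xi)$. Then $\int_Q|J|\le\mathbb E[|Z|;\xi\in Q]$. When $\xi\in Q$, Lemma 3.1 gives $|Z|\le2(s+\Delta)$. By (2.8), $\mathbb E[\Delta;\xi\in Q]\lesssim s^dt$. This settles the case $t\ge s$.

Let $t<s$, and let $Q_t$ be as in Lemma A.1. By (2.8) with $k=q$, and by the bound on $\rho$,
$$\mathbb P[\xi\in Q,\ \Delta>t]\lesssim s^dL^{-q},\qquad\mathbb P[\xi\in Q\setminus Q_t]\lesssim s^{d-1}t.$$
So these two events contribute $O\big(s^d(t+L^{-q}s)\big)$.

It remains to consider $\xi\in Q_t$ and $\Delta\le t$. By (2.5), (2.6) and Lemma 3.1 i), the function $u+|\cdot-x|^2$ is convex on $Q$ with Lipschitz constant $O(s)$. Apply Lemma A.1 to the subgradients at $\xi$ and $\tilde\xi$ given by (2.5). We get
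$$|P(\tilde\xi,\tilde\eta)-P(\xi,\xi+b(\xi))|\le2t+\omega_t(\xi)/t,\qquad\int_{Q_t}\omega_t\lesssim s^dt^2.$$
Since $P$ is Lipschitz, (2.2) yields $|Z|\lesssim t+\omega_t(\xi)/t$. This contributes $O(s^dt)$. ∎

### 3.2. A Pointwise Estimate

In this subsection $x_0\in D_\varrho$, and $m,a$ stand for $m(x_0),a(x_0)$.

**Lemma 3.3.** *There is $\kappa_\Lambda>0$, depending only on $\Lambda$, the problem and the coordinates, with the following property. If $\kappa\le\kappa_\Lambda$ and $a\le\kappa m$, then the set*
$$\{y-x:\ (x,y)\in\Gamma,\ |x-x_0|\le\Lambda m\}$$
*has diameter at most $m/\Lambda$.*

*Proof.* Take a sequence of counterexamples with $\kappa\to0$, in which all data other than $\Lambda$, the problem and the coordinates may vary. Then $m\to0$ and $R/m\to\infty$. Rescale by $z\mapsto(z-x_0)/m$. Along a subsequence:

- the points $x_0$ converge to some $x_\infty$;
- the rescaled sets $\mathbb H$ converge to a set $H$, which is $\mathbb R^d$ or a half-space;
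- the rescaled sets $\Gamma\cap(B_R(x_0)\times Y)$ converge in the sense of Kuratowski to a closed set $\Gamma_\infty\subset H\times H$.

By Lemma 3.1 i) and iii), the bound $|y-x|\lesssim(1+|x|)^{1-\beta}$ holds on the rescaled sets and on $\Gamma_\infty$. By (2.3), $\Gamma_\infty$ is cyclically monotone for the cost $g(x_\infty)(y-x)\cdot(y-x)$.

Restrict the law of $(\xi,\eta)$ to the event that $\Delta\le\sqrt\kappa\,m$ and $\xi$ or $\eta$ lies in $B_R(x_0)$. Rescale it and divide by $\rho(x_0)m^d$. By (2.8) with $k=1$, the mass discarded over any fixed ball is $O(\sqrt\kappa)$. So both marginals converge vaguely to Lebesgue measure on $H$.

By Lemma 3.1 ii) and iii), these measures are concentrated where
$$|y-x|\lesssim(1+\min\{|x|,|y|\})^{1-\beta}.$$
Thus no mass over a bounded set escapes to infinity, and a vague subsequential limit has both marginals equal to Lebesgue measure on $H$. It is concentrated on $\Gamma_\infty$, because the rescaled pairs $(\xi,\eta)$ and $(\tilde\xi,\tilde\eta)$ are within $\sqrt\kappa$ of each other.

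By Lemma A.2, $y-x$ is constant on $\Gamma_\infty$. But the pairs violating the conclusion stay bounded after rescaling. They accumulate at two pairs of $\Gamma_\infty$ whose displacements differ by at least $1/\Lambda$, a contradiction. ∎

**Proposition 3.4.** *Let $\kappa\le\kappa_\Lambda$, and let $\mathcal S$ be the operator of Lemma A.3. Then*
$$e(x_0)\lesssim\mathcal S\bar J(x_0)+(\tau^\alpha+\Lambda^{-\beta})\,m+(L+\kappa^{-1})\,a+R^{-d}N.$$

*Proof.* Lemma 3.1 gives $e(x_0)\le s(x_0)\lesssim m$, so we may assume $a\le\kappa m$. Put
$$r=\Lambda m\le R/4,\qquad\ell(z)=r+|z-x_0|,\qquad A=g(x_0)^{-1}.$$
For $k\in\{1,\dots,d\}$, take $\vartheta$ and $\zeta$ from Lemma A.3. Extend $\zeta$ by zero to $X$ and to $Y$. All integrals against powers of $\ell$ below are estimated by summing over dyadic annuli around $x_0$.

*Step 1: linearization.* Let
$$\mathcal R=\zeta(\eta)-\zeta(\xi)-\nabla\zeta(\xi)\cdot(\eta-\xi)1_{\Delta\le1/10}.$$
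Since $\mathbb E\zeta(\eta)=\mathbb E\zeta(\xi)$, we have $\mathbb E\mathcal R=-\int\nabla\zeta\cdot(\rho b+J)$. The variable $\mathcal R$ vanishes unless $\xi$ or $\eta$ lies in $B_{2R}(x_0)$. In that case let $z$ be the one nearer to $x_0$.

If $\Delta\le\frac1{10}$, then $|\mathcal R|\lesssim\ell(z)^{-d-1/2}|\eta-\xi|^{3/2}$. This follows from Taylor's formula when $|\eta-\xi|\le\ell(z)/2$, and by bounding each term otherwise. If $\Delta>\frac1{10}$, then $|\mathcal R|\lesssim\ell(z)^{1-d}$ with $\ell(z)\le1$. By Lemma 3.1 ii), in both cases
$$|\mathcal R|\lesssim\ell(z)^{-d-1/2}\big(s(z)^{3/2}+\Delta^{3/2}\big).$$
The definition of $m$ and (2.8) now give
$$\Big|\int\nabla\zeta\cdot(\rho b+J)\Big|\lesssim r^{-1/2}(m^{3/2}+a^{3/2})\lesssim\Lambda^{-1/2}m.\tag{3.3}$$

*Step 2: the flux defect.* By Lemma 3.1 iii), $s\lesssim m^\beta\ell^{1-\beta}\le\ell$ on $\Omega$. Hence the values of $\ell$ on each maximal cube are comparable, and $\nabla\zeta$ oscillates there by $O(m^\beta\ell^{-d-\beta})$. Since $J-\bar J$ has mean zero on each cube, Lemma 3.2 yields
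$$\Big|\int\nabla\zeta\cdot(J-\bar J)\Big|\lesssim m^\beta\int_\Omega\ell^{-d-\beta}(La_0+s)\lesssim\Lambda^{-\beta}(La+m).\tag{3.4}$$

*Step 3: freezing the coefficients.* On $B_{2R}(x_0)$ we have $e\le s\lesssim\ell$. So (2.3) and (2.6) give
$$b=A\nabla u+O(\ell^\alpha s),\qquad\rho b=\rho(x_0)A\nabla u+O(\ell^\alpha s).$$
Both $|\nabla\zeta|$ and $\vartheta$ are $O(\ell^{-d})$, and
$$\int_{B_{2R}(x_0)}\ell^{\alpha-d}s\lesssim R^\alpha m\le\tau^\alpha m.$$
Combining this with (3.3), (3.4) and Lemma A.3 ii), iii), for all $k$, we obtain
$$\Big|\int\vartheta\,b\Big|\lesssim\mathcal S\bar J(x_0)+(\tau^\alpha+\Lambda^{-\beta})m+La+R^{-d}N.$$
Finally, $\vartheta$ is a probability density on $B_{\Lambda m}(x_0)$. So Lemma 3.3 gives $e(x_0)\le|\int\vartheta b|+m/\Lambda$. ∎

### 3.3. Proof of Theorem A

**Proposition 3.5.** *We have $\|e\|_{L^p(D_1)}\lesssim p\,\delta+\sqrt{\mathcal E}$.*

*Proof.* Write $n(\varrho)=\|e\|_{L^p(D_\varrho)}$ and first assume (3.1). By Lemma A.3, Lemma 3.2 and (2.7),
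$$\|\mathcal S\bar J\|_{L^p}\lesssim pL\delta+pL^{-q}\|s\|_{L^p(\Omega)}.$$
Take $L^p$ norms in Proposition 3.4 and use Lemma 3.1 iv):
$$n(\varrho)\lesssim\big(pL^{-3p/4}+\tau^\alpha+\Lambda^{-\beta}\big)\big(\delta+n(\varrho')\big)+(pL+\kappa^{-1})\delta+R^{-d}N.$$
Now $\sup_{p\ge2}pL^{-3p/4}\to0$ as $L\to\infty$. We can therefore fix $L,\tau,\Lambda$ and then $\kappa$, all independent of $p,\varrho,\varrho'$, so that
$$n(\varrho)\le2^{-d-2}\,n(\varrho')+Cp\,\delta+C\,\frac{\delta+N}{(\varrho'-\varrho)^{d+1}}.\tag{3.5}$$
If (3.1) fails, Lemma 2.2 gives $(\kappa R)^{d+1}\lesssim\delta+N$. Since $e\le1$, (3.5) then holds as well, with a larger $C$.

Iterate (3.5) along $\varrho_j=2-2^{-j}$. As $n$ is bounded, we get $n(1)\lesssim p\delta+N$, and Lemma 2.2 finishes the proof. ∎

*Proof of Theorem A.* Finitely many sets $D_{1/2}$ cover $K$, so it suffices to treat one of them. Let $(x,y)$ have law $\tilde\pi$, and couple $x$ with $\xi\sim\mu$ optimally for $W_p$. We claim that, when $x\in D_{1/2}$,
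$$d_Y(y,T_*x)\lesssim\tilde G(x,y)^{1/2}+d_X(\xi,x)+1_{D_1}(\xi)\,\mathcal M(e1_{D_{3/4}})(\xi).\tag{3.6}$$
This is clear if $\tilde G(x,y)>\gamma$. Otherwise $t=|y-x|\le\frac1{10}$ by (2.4), and the claim is again clear if $\tilde G(x,y)>t^2/20$ or $t\le C_0d_X(\xi,x)$. In the remaining case $B_t(x)\subset B_{2t}(\xi)\cap D_{3/4}$, and Lemma 2.1 bounds $t$ by the last term.

By duality, $\int\tilde G\,d\tilde\pi\le\varepsilon$. Since $\tilde G$ is uniformly bounded and $p\ge2$, it follows that $\|\tilde G^{1/2}\|_{L^p(\tilde\pi)}\lesssim\varepsilon^{1/p}$. So (3.6) and Proposition 3.5 prove i).

For ii), apply Proposition 3.5 with the exponent $p_0=\log(1/\delta)\ge2$. Suppose $x\in D_{3/4}$ and $t=e(x)\ge\delta$. Lemma 2.1 and Hölder's inequality give $t^{1+d/p_0}\lesssim\|e\|_{L^{p_0}(D_1)}$, while $t^{d/p_0}\ge\exp(-d)$. Therefore
$$\sup\nolimits_{D_{3/4}}e\lesssim\delta\log(1/\delta)+\sqrt{\mathcal E}.$$
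Inserting this in (3.6) proves ii). ∎

## 4. Error of Projection Maps I: Upper Bound

### 4.1. Regular Points and the Discrete Gap

**Lemma 4.1.** *Problems of classes (II) and (III) satisfy (SU), (DU) and $\mu[X_{\rm reg}]=1$.*

*Proof.* Property (SU) is classical; see [22, Chapter 10] and [21]. The marginals have full support, so any potentials satisfy $\phi=\min_y(c-\psi)$ and $\psi=\min_x(c-\phi)$. Thus $\phi$ is Lipschitz, with $\nabla\phi(x)=\nabla_xc(x,T_*x)$ almost everywhere. Connectedness gives (DU).

By De Philippis and Figalli [11, Theorems 1.3 and 1.4], $T_*$ is a $C^{1,\alpha}_{\rm loc}$ diffeomorphism between open sets $X'$ and $Y'$ of full measure. In class (III), $T_*x$ lies outside the cut locus of $x$ for almost every $x$ [9, Section 4]. This condition is open on $X'$, so we may assume it holds throughout $X'$. Then (R1) and (R2) hold near each point of $X'$.

By continuity, $G$ vanishes on the graph of $T_*|_{X'}$. So (2.1) shows that $\phi$ is differentiable on $X'$. If $x\in X'$ and $G(x,y)=0$, then $\nabla_xc(x,y)=\nabla\phi(x)$ in class (II), and $y=\exp_x(-\nabla\phi(x))$ in class (III) [21]. Either way $y=T_*x$. The symmetric argument on $Y'$ completes (R3). ∎

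**Lemma 4.2.** *In all three classes, $\min_{\pi\in\mathcal A(\mu_h,\nu_h)}\int G\,d\pi\lesssim h^2$ for small $h$.*

*Proof.* Push $\pi_*$ forward by the map that sends $(x,y)$ to the nodes $(x',y')$ of the cells containing $x$ and $y$. This gives a plan in $\mathcal A(\mu_h,\nu_h)$. In class (I), (2.2) and a finite covering give $G(x',y')\lesssim h^2$.

In the other classes, use finitely many coordinate cubes whose concentric halves cover $X$ and $Y$. The cost is jointly semiconcave with linear modulus in these coordinates; for (III) see [12, Appendix B]. The potentials, extended by the minimum formulas above, are then semiconcave and Lipschitz.

If $x$ is regular and $y=T_*x$, the cost has gradient $(\nabla\phi(x),\nabla\psi(y))$ at $(x,y)$. Hence
$$G(x',y')\le Ch^2+\big[\phi(x)+\nabla\phi(x)\cdot(x'-x)-\phi(x')\big]+\big[\psi(y)+\nabla\psi(y)\cdot(y'-y)-\psi(y')\big].$$
Apply Lemma A.1 to $C|\cdot|^2-\phi$ and $C|\cdot|^2-\psi$, with $t$ a constant multiple of $h$. It bounds the two brackets by nonnegative functions of $x$ and of $y$ whose Lebesgue integrals are $O(h^2)$. Both densities are bounded, so the lemma follows. ∎

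### 4.2. Proof of Theorem B i)

Choose a compact neighborhood $K'\subset X_{\rm reg}$ of $K$. The map $T_*$ is Lipschitz on $K'$, and for small $h$ every cell meeting $K$ lies in $K'$. Since $W_\infty(\mu,\mu_h)$ and $W_\infty(\nu,\nu_h)$ are at most $h$, Theorem A and Lemma 4.2 give
$$\operatorname{dev}_{p,K'}(\pi_h)\lesssim r_p(h,\varepsilon).$$
For $x\in E_i\cap K$ with $\mu_i>0$, inequality (1.1) gives
$$d_Y(T_hx,T_*x)\lesssim h+\sum\nolimits_j\tfrac{\pi_{ij}}{\mu_i}\,d_Y(y_j,T_*x_i).$$
By Jensen's inequality, $d_{p,K}(T_h,T_*)\lesssim h+\operatorname{dev}_{p,K'}(\pi_h)$. ∎

## 5. Error of Projection Maps II: Lower Bound

The logarithm comes from a displacement of size $h\log(1/h)$ that preserves the measure and yet differs from a gradient by a small multiple of $h$. On a grid of mesh $h$, such a displacement is exactly optimal.

Take normal coordinates with $\mathbb H=\mathbb R^d$ and $D_7\subset K$. Let $\lambda=h/C_1$, with $C_1$ a large constant, and let $\mathbf e_1$ be the first basis vector.

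### 5.1. A Measure Preserving Deformation

Put $w(x)=-\frac12\chi(x)\log(|x|^2+h)$, where $\chi$ is a fixed smooth cutoff that equals $1$ near the origin and has sufficiently small support.

**Lemma 5.1.** *For $0<\theta\le1$ and small $h$, there are a smooth function $v$ supported in $D_1$ and a $\mu$-preserving homeomorphism $\Psi$ of $X$, equal to the identity outside $D_1$, such that $\operatorname{Lip}\Psi\lesssim1$ on $D_7$, $|D^2v|\lesssim\sqrt h$, and*
$$\Psi(x)=x+\theta\lambda\big(w(x)\mathbf e_1+O(1)\big),\qquad|\nabla v(x)-P(x,\Psi x)|\lesssim\theta\lambda.$$
*The constants do not depend on $\theta$.*

*Proof.* We have $|D^jw|\lesssim(|x|+\sqrt h)^{-j}$ for $j=1,2$. Denoting the first two coordinates by $x^1,x^2$, put
$$v=\theta\lambda\,x^1w,\qquad W=\theta\lambda\big(\partial_2(x^2w),-\partial_1(x^2w),0,\dots,0\big).$$
Both $\nabla v$ and $W$ equal $\theta\lambda(w\mathbf e_1+O(1))$, and their derivatives are $O(\sqrt h)$. The field $W$ is divergence free. So its time-one flow $\Phi$ preserves Lebesgue measure and satisfies
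$$|D\Phi-I|\lesssim\sqrt h,\qquad\Phi(x)=x+\theta\lambda\big(w(x)\mathbf e_1+O(1)\big).$$

By Dacorogna and Moser [10, Theorem 1], a positive $C^\alpha$ density on a closed ball is sent to a constant density by a $C^{1,\alpha}$ diffeomorphism. Apply this to $\rho$ on $D_1$ and compose with an affine map. We obtain such a diffeomorphism $\Theta$ with $\Theta(0)=0$ and $D\Theta(0)=I$. Choose $\operatorname{supp}\chi$ in the interior of $D_1\cap\Theta(D_1)$, and set $\Psi=\Theta^{-1}\circ\Phi\circ\Theta$ on $D_1$.

We have $w\circ\Theta=w+O(1)$ and
$$\big(|x|+h\log(1/h)\big)^\alpha\big(1+|w(x)|\big)\lesssim1.$$
Since $D\Theta^{-1}(z)=I+O(|z|^\alpha)$, the expansion of $\Psi$ follows. The same bound, together with (2.3) and $g(0)=I$, gives $P(x,\Psi x)=\theta\lambda(w\mathbf e_1+O(1))$. ∎

### 5.2. Proof of Theorem B ii)

It suffices to attain each of the two terms of $r_p(h,\varepsilon)$ separately.

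*The partitions.* Take as cells the cubes of a grid of side $\lambda$ that meet $D_2$, pointed at their centers. Split the rest of $X_{\rm reg}$ into finitely many pointed Borel sets such that each set and its image under $T_*$ have diameter at most $h$. For all these cells $(E_i,x_i)$ put
$$F_i=T_*\Psi(E_i),\qquad y_i=T_*\Psi(x_i).$$
By (R1) and (R3), $T_*$ is a homeomorphism of $X_{\rm reg}$ onto an open set of full measure. So the $F_i$ are disjoint Borel sets with $\nu[F_i]=\mu_i$. Partition the remaining null sets into arbitrary cells of diameter at most $h$.

For $C_1$ large these are $h$-partitions, and $\pi_h=\sum_i\mu_i\delta_{(x_i,y_i)}$ is an $h$-plan. The map with $T_h=y_i$ on $E_i$ is a projection of quality $0$.

*Optimality.* Put $f_i=G(\cdot,y_i)+v$. It suffices to prove that $f_i(x_j)\ge f_i(x_i)$ for all $i,j$, since integrating this against any competitor shows that $\pi_h$ is optimal. There are three cases.

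1. If $x_i,x_j\notin D_1$, then $f_i(x_j)\ge0=f_i(x_i)$.
2. If one node lies in $D_1$ and the other outside $D_3$, then $G(x_j,y_i)\gtrsim1$ by (R3). The other terms tend to zero with $h$.
3. If both nodes lie in $D_3$, we use that $D^2f_i\ge\frac12I$ there. If $x_i\notin D_1$, then $\nabla f_i(x_i)=0$ and we are done. If $x_i\in D_1$ and $j\ne i$, then $|x_j-x_i|\ge\lambda/2$, and Lemma 5.1 gives
$$f_i(x_j)-f_i(x_i)\ge|x_j-x_i|\,\big(\lambda/8-C\theta\lambda\big).\tag{5.1}$$
This is positive once $\theta$ is fixed small enough.

*The error.* Let $k=\max\{k_0,\frac12\min\{p,\log(1/h)\}\}$, with $k_0$ a large constant. For small $h$ we have $\exp(-k)\ge\sqrt h$. If $E_i$ meets $D_{\exp(-k)}$, then $w(x_i)\ge k-1$. So for every $x\in E_i$,
$$|y_i-x|\ge\theta\lambda k-C\lambda\gtrsim hk.$$
These cells have total mass $\gtrsim\exp(-kd)$, and $k/p\le k_0$. Hence both errors are $\gtrsim h\min\{p,\log(1/h)\}$.

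*The term $\varepsilon^{1/p}$.* Let $\varepsilon>0$, and fix two disjoint closed balls in $D_1$. Choose disjoint Borel sets $E_1,\dots,E_n$ in the first and $E_{n+1},\dots,E_{2n}$ in the second, each of diameter at most $\lambda$ and mass $\varepsilon/(C_2n)$. Since $\mu$ has no atoms, this is possible for a large constant $C_2$ and all large $n$.

Complete the partitions as above, with $\Psi$ the identity. Modify the diagonal plan by exchanging the targets of $x_i$ and $x_{n+i}$ for $i\le n$. Then
$$\int G\,d\pi_h\le2\varepsilon\max G/C_2\le\varepsilon,$$
so $\pi_h$ is $\varepsilon$-optimal. A mass $2\varepsilon/C_2$ is sent a distance $\gtrsim1$ from its correct target. Hence both errors are $\gtrsim\varepsilon^{1/p}$. ∎

*Proof of Corollary B.* Take $K=X$, so that $T_*$ is Lipschitz. Coupling $(x_i,y_j)$ with $(x,T_*x)$, for $x$ distributed as $\mu|_{E_i}/\mu_i$, gives $W_p(\pi_h,\pi_*)\lesssim h+\operatorname{dev}_{p,X}(\pi_h)$. Conversely, the function $d_Y(y,T_*x)$ is Lipschitz and vanishes on the support of $\pi_*$. So $\operatorname{dev}_{p,X}(\pi_h)\lesssim W_p(\pi_h,\pi_*)$. ∎

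### 5.3. Discussion

The logarithm is not caused by badly shaped cells or badly placed nodes.

**Example 5.2.** Let $\mu=\nu$ be uniform on the flat torus with the quadratic cost, so that $T_*$ is the identity. In the construction above we may take the $E_i$ to be the cubes of a uniform grid and $\Psi=\Phi$. Since $|D\Phi-I|\lesssim\sqrt h$, the cells $F_i$ are asymptotically cubes, and their barycenters lie within $O(h^{3/2})$ of $y_i$. Moving the nodes to these barycenters keeps (5.1) positive. Thus every node is the barycenter of its cell, and the uniform error is still $\gtrsim h\log(1/h)$.

The upper bound justifies the support reduction used by multiscale solvers. Consider a problem of class (I) with cells of positive mass. Let $T_{2h}$ be a projection of an optimal $2h$-plan. By Section 4.2, every optimal $h$-plan has $\pi_{ij}=0$ unless $d_Y(y_j,T_{2h}(x_i))\le Ch\log(1/h)$. If the nodes are separated by a fixed multiple of $h$, only $O(\log^d(1/h))$ unknowns per node remain.

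Our constants are not explicit, because Section 2.2 and Lemma 3.3 use compactness. In classes (II) and (III) they may blow up as $K$ approaches the singular set. This cannot be avoided, since a cell that straddles a jump of $T_*$ produces a uniform error of order one.

## Appendix: Three Analytic Tools

In this appendix, implicit constants depend only on $d$, and $\mathbf e_k$ denotes the $k$-th basis vector.

**Lemma A.1.** *Let $f$ be convex and $M$-Lipschitz on a cube $Q$ of side $s$. For $t>0$ put $Q_t=\{x\in Q:\operatorname{dist}(x,\partial Q)>2\sqrt d\,t\}$. There is $\omega_t\ge0$ on $Q_t$, with $\int_{Q_t}\omega_t\lesssim Ms^{d-1}t^2$, such that*
$$\big[f(z)-f(x)-v\cdot(z-x)\big]+t\,|v'-v|\le\omega_t(x)$$
*whenever $x\in Q_t$, $|z-x|\le t$, $v\in\partial f(x)$ and $v'\in\partial f(z)$.*

*Proof.* Put $t'=2\sqrt d\,t$ and
$$\omega_t(x)=\sum\nolimits_k\big[f(x+t'\mathbf e_k)+f(x-t'\mathbf e_k)-2f(x)\big].$$
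The function $F=f-f(x)-v\cdot(\,\cdot-x)$ is convex and nonnegative. So $F\le\omega_t(x)$ on the convex hull of the points $x\pm t'\mathbf e_k$, which contains the ball of radius $2t$ about $x$. Moving from $z$ a distance $t$ in the direction $v'-v$ increases $F$ by at least $t|v'-v|$. This proves the pointwise bound.

Along each line parallel to $\mathbf e_k$, the integral of the $k$-th term telescopes to at most $2Mt'^2$. This proves the integral bound. ∎

**Lemma A.2.** *Let $H$ be $\mathbb R^d$ or a closed half-space, and let $g$ be symmetric positive definite. Let $\Gamma\subset H\times H$ be closed and cyclically monotone for $g(y-x)\cdot(y-x)$, with $|y-x|=o(|x|)$ on $\Gamma$ as $|x|\to\infty$. If $\Gamma$ carries a measure whose two marginals are Lebesgue measure on $H$, then $y-x$ is constant on $\Gamma$.*

*Proof.* After an affine change of variables, $g=I$. If $H$ is a half-space, add to $\Gamma$ and to the measure their mirror images. Cyclical monotonicity persists, because folding onto $H$ is $1$-Lipschitz and preserves $|y-x|$ on the enlarged set. So we may assume $H=\mathbb R^d$.

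By Rockafellar's theorem, $\Gamma\subset\partial F$ for a convex function $F$. It is finite almost everywhere, hence everywhere. The slopes attained at more than one point form a null set, so the marginal conditions give $|\partial F(B)|=|B|$ for compact $B$. Thus $F$ is an entire convex Alexandrov solution of $\det D^2F=1$.

By the Jörgens–Calabi–Pogorelov theorem [13, Section 4.3], every such solution is a quadratic polynomial. So $\nabla F(x)-x$ is affine and sublinear, hence constant. ∎

**Lemma A.3.** *There is a sublinear operator $\mathcal S$, with $\|\mathcal SF\|_{L^p}\lesssim p\|F\|_{L^p}$ for $2\le p<\infty$, with the following property. Let $x_0\in\mathbb H$, $0<r\le R/4$ and $1\le k\le d$, and let $A$ be symmetric with spectrum in $[\frac12,2]$. Then there are a probability density $\vartheta\lesssim r^{-d}$ on $B_r(x_0)$, independent of $k$, and a smooth function $\zeta$ on $\mathbb H$ supported in $B_{2R}(x_0)$, such that:*

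*i) $|D^j\zeta(z)|\lesssim(r+|z-x_0|)^{1-d-j}$ for $j=0,1,2$;*

*ii) $\big|\int_{\mathbb H}A\nabla\zeta\cdot\nabla u-\int\vartheta\,\partial_ku\big|\lesssim R^{-d}\int_{B_{2R}(x_0)}|\nabla u|$ for Lipschitz $u$;*

*iii) $\big|\int_{\mathbb H}\nabla\zeta\cdot F\big|\lesssim\mathcal SF(x_0)$ for vector fields $F\in L^p(\mathbb H)$.*

*Proof.* Let $\vartheta(z)=r^{-d}\vartheta_1((z-x_0)/r)$, where $\vartheta_1$ is a fixed smooth probability density compactly supported in $\{|z|<1,\ z_d>0\}$. Let $\Phi_A$ be the fundamental solution of $\operatorname{div}A\nabla$, and put $\zeta_1=\partial_k\Phi_A*\vartheta$.

If $\mathbb H=\mathbb R^d$, put $\zeta_2=0$. Otherwise put $\zeta_2=\zeta_1\circ\sigma$, where
$$\sigma z=z-2z_d\,A\mathbf e_d/A_{dd}$$
is the reflection in $\partial\mathbb H$ that is orthogonal for the scalar product $A^{-1}$.

The function $\zeta_0=\zeta_1+\zeta_2$ solves $\operatorname{div}A\nabla\zeta_0=\partial_k\vartheta$ in $\mathbb H$, with zero conormal derivative on $\partial\mathbb H$. Set $\zeta=\chi\zeta_0$, where $\chi$ is a cutoff equal to $1$ on $B_R(x_0)$ and supported in $B_{2R}(x_0)$, with $|D^j\chi|\lesssim R^{-j}$. The bounds in i) hold for $\zeta_1$ by scaling. They pass to $\zeta_2$ because $|\sigma z-x_0|\gtrsim|z-x_0|$ on $\mathbb H$, and hence to $\zeta$.

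For ii), subtract from $u$ its mean on $B_{2R}(x_0)$. Testing the equation with $\chi u$ gives
$$\int A\nabla\zeta\cdot\nabla u-\int\vartheta\,\partial_ku=\int\zeta_0\,A\nabla\chi\cdot\nabla u-\int u\,A\nabla\zeta_0\cdot\nabla\chi.$$
The claim follows from the bounds on $\zeta_0$ and Poincaré's inequality.

For iii), put
$$K_1=\nabla\partial_k\Phi_A,\quad r_1=r,\qquad K_2=\nabla\big((\partial_k\Phi_A)\circ\sigma\big),\quad r_2=r+(x_0)_d,$$
omitting the index $2$ if $\mathbb H=\mathbb R^d$. On $\mathbb H$ we have $|\nabla\zeta_i|\lesssim r_i^{-d}$. Far from $x_0$, the vector $\nabla\zeta_i(z)$ is an average of $K_i(z-y)$ over points $y$ with $|y-x_0|\lesssim r_i$. Hence
$$\nabla\zeta_i(z)=K_i(z-x_0)1_{|z-x_0|>r_i}+O\big(r_i(r_i+|z-x_0|)^{-d-1}\big).$$
Also $\nabla\zeta=1_{B_R(x_0)}\nabla\zeta_0+O(R^{-d}1_{B_{2R}(x_0)})$. So iii) holds with
$$\mathcal SF(x)=\mathcal MF(x)+\sup_{A,k,i}\ \sup_{t>0}\Big|\int_{|z-x|>t}K_i(z-x)\cdot F(z)\,dz\Big|.$$

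To bound $\mathcal S$ we use the variable kernel argument of Calderón and Zygmund. Each $K_i$ is the gradient of a function homogeneous of degree $1-d$, so it has mean zero on the unit sphere. These kernels are bounded in every $C^n$ norm on the sphere, uniformly in $A$. Expand them in nonconstant spherical harmonics $Y_n$. The coefficients decay faster than any power of $n$, uniformly in $A$.

For $p\ge2$, the maximal truncated singular integral with kernel $Y_n(z/|z|)|z|^{-d}$ has $L^p$ norm $O(p\|Y_n\|_{C^1})$ [19, Section 5.3]. Since $\|Y_n\|_{C^1}$ grows polynomially, summing over $n$ gives the bound for $\mathcal S$. ∎
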